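\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=21.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Gr}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\bf Harmonic components and robust equilibria of finite games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\underline{\bf Abstract.}
Projecting a finite game onto the subspace of potential games assigns a potential function to every game, and Zhang \cite{Zhang} asks what this function means when the game is not potential. For potential games, Ui's theorem gives it a meaning: a unique maximizer is robust to canonical elaborations, that is, to rare types with dominant strategies. We show that an arbitrarily small harmonic component can destroy this property. On an explicit open set of $2\times2\times2$ games that meets the potential subspace, no game other than a weighted potential game has an equilibrium robust to canonical elaborations. The reason is a general simulation theorem. In a class of games that we call amplifying, types with dominant strategies can imitate types with arbitrary payoffs, at the cost of a constant factor in probability. In these games, robustness to canonical elaborations is therefore equivalent to robustness to all elaborations, for single equilibria and for sets. With at least three players and equally many strategies for each, the class contains almost every game that satisfies a spanning condition and is not supermodular on its undominated strategies under any ordering. With two strategies per player, the spanning condition holds almost everywhere.

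\section{Introduction}

Potential games go back to Rosenthal \cite{Rosenthal} and to Monderer and Shapley \cite{MS}. Candogan et al.\ \cite{CMOP} place them in an orthogonal decomposition
\[
\mathcal P\oplus\mathcal N\oplus\mathcal H
\]
of the space of finite games. Here $\mathcal P\oplus\mathcal N$ consists of the potential games and $\mathcal H$ of the pure harmonic games. Zhang \cite{Zhang} computes the projections in closed form and derives a formula for potential functions. The formula returns a function $\phi_G$ for every game $G$, and the conclusion of \cite{Zhang} asks for its meaning when $G$ is not potential.

A main use of a potential function is to select among equilibria. Kajii and Morris \cite{KM} call an equilibrium \emph{robust} if it is approximated by an equilibrium of every incomplete information game, or \emph{elaboration}, in which the players know their payoffs to be those of $G$ with probability close to one. Ui \cite{Ui} proves that a unique potential maximizer is robust to \emph{canonical} elaborations, in which every exceptional type has a dominant strategy. Many properties of learning in potential games persist approximately in nearby games \cite{COP}. One may therefore expect the maximizer of $\phi_G$ to remain canonically robust when the harmonic component of $G$ is small. Under supermodularity there are positive results on robustness that tolerate small changes of payoffs \cite{MU,OT,MOT}.

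A related question is whether the restriction to canonical elaborations matters. Pram \cite{Pram} shows that it does not if Bayesian Nash equilibrium is replaced by a correlated solution concept. For Bayesian Nash equilibrium, Takahashi \cite{Takahashi} shows that it matters for sets of equilibria. The recent preprint \cite{Recent} shows that even a unique potential maximizer need not be robust to all elaborations. These counterexamples do not say whether the two notions differ in typical games.

In this paper we address both questions.
\begin{enumerate}
\item In an \emph{amplifying} game, every elaboration can be simulated by a canonical one (Theorem \ref{thm:sim}), so the two notions of robustness coincide (Corollary \ref{cor:equiv}). Suppose that there are $n\ge3$ players with $\kappa\ge2$ strategies each. Then almost every game that satisfies a spanning condition, and is not supermodular on its undominated strategies under any ordering, is amplifying (Proposition \ref{prop:generic}). A game with independent standard Gaussian payoffs is amplifying with probability tending to one as $n+\kappa\to\infty$.
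\item Ui's theorem does not extend to any neighborhood of the potential subspace when $n\ge3$. On an explicit open set of $2\times2\times2$ games, the convex hull of the Nash equilibria is canonically robust iff the game is weighted potential (Theorem \ref{thm:edge}). Adding an arbitrarily small multiple of Matching Pennies to a potential game can leave it with no canonically robust equilibrium, although $\phi_G$ does not change (Example \ref{ex:pennies}).
\end{enumerate}

Both results rest on one observation. In a potential game, two types influence each other's incentives equally. A harmonic component can make the influence slightly stronger in one direction, and along a chain of types this imbalance compounds. A type of arbitrarily small probability can then dictate the action of a much more probable type while feeling almost no reaction. The total probability of the chain is a geometric sum, so it stays bounded however long the chain is.

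Chains of types with geometric probabilities are familiar from \cite{Rubinstein,KM}, and computing with auxiliary players is familiar from \cite{DGP}. Proposition \ref{prop:open} gives, among other games, potential games whose maximizer is not robust to all elaborations. We claim no priority for that phenomenon \cite{Recent}. We need it on an open set of games, most of them not potential, and so we give a full proof.

Section \ref{sec:pre} fixes notation and recalls robustness. Section \ref{sec:amp} introduces amplifying games, and Section \ref{sec:sim} proves the simulation theorem. Section \ref{sec:edge} applies it near the potential subspace and gives examples. Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

\begin{itemize}
\item $[1,p]$: the set $\{1,\dots,p\}$
\item $\Delta(A)$: the probability distributions on a finite set $A$, with the $\ell^1$ distance
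\item $\Gr_{[n;k_1,\dots,k_n]}$: the space of $n$-player games in which player $i$ has $k_i\ge2$ strategies
\item $S^i$, $S$: the strategy set of player $i$ and the set of strategy profiles
\item $S^{-i}$, $S^{-ij}$: the profiles of the players other than $i$, and other than $i$ and $j$
\item $c_i:S\to\R$: the payoff of player $i$, extended multilinearly to mixed strategies
\item $\|c\|$: the number $\max_{i,s}|c_i(s)|$
\item $R^i$: the strategies in $S^i$ that are not strictly dominated by a mixed strategy (one round of deletion)
\item $O(\cdot)$: a bound whose constant depends only on the game
\end{itemize}
The restriction of a game to $\prod_iR^i$ is called its \emph{reduced game}.

\subsection{Subspaces of finite games}

A game is \emph{potential}, with potential $\phi:S\to\R$, if $c_i-\phi$ does not depend on $s_i$ for any $i$. It is \emph{weighted potential} if $(w_ic_i)_i$ is potential for some $w_1,\dots,w_n>0$. As in \cite{Zhang}, a game $H=(h_i)_i$ is \emph{pure harmonic} if $\sum_ih_i=0$ and $\sum_{x\in S^i}h_i(x,s^{-i})=0$ for all $i$ and $s^{-i}$. Every game $G$ is uniquely the sum of a potential game and a pure harmonic game. The function $\phi_G$ of \cite{Zhang} is, up to a constant, the potential of the first summand.

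\subsection{Elaborations and robustness}

An \emph{elaboration} of $G$ consists of a countable set $\Omega$ of states, a prior $P$ with full support, a partition of $\Omega$ into \emph{types} for each player, and bounded payoffs $u_i:S\times\Omega\to\R$. A type $t$ of player $i$ is \emph{normal} if $u_i(\cdot,\omega)=c_i$ for all $\omega\in t$. It is \emph{committed} to $x\in S^i$ if $x$ is strictly dominant at every $\omega\in t$. In an \emph{$\eps$-elaboration}, the states at which some player is not normal have probability at most $\eps$. An elaboration is \emph{canonical} if every type is normal or committed.

A profile $\sigma$ gives each type $t$ a mixed strategy $\sigma_t$. It is an \emph{equilibrium} if every type maximizes its conditional expected payoff. Its \emph{outcome} is the distribution that it induces on $S$. In an equilibrium, normal types of player $i$ use only strategies in $R^i$.

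\begin{definition}[\cite{KM,Ui,MU}]
A nonempty closed set $M\subset\Delta(S)$ is \emph{robust} if for every $\delta>0$ there is $\eps>0$ such that every $\eps$-elaboration has an equilibrium whose outcome is within $\delta$ of $M$. It is \emph{canonically robust} if this holds for every canonical $\eps$-elaboration. An equilibrium of $G$ is identified with the set consisting of its outcome.
\end{definition}

The next proposition is Ui's argument \cite{Ui}, with weights and an error term added.

\begin{proposition}\label{prop:ui}
Let $\psi:S\to\R$, $w_1,\dots,w_n>0$ and $\delta\ge0$. Suppose that, for each $i$, a change of $s_i$ changes $c_i-\psi/w_i$ by at most $\delta$. Then every canonical $\eps$-elaboration has a profile at which no type can gain more than $\delta$, and at which the expectation of $\psi$ is at least $\max\psi-\eps(\max\psi-\min\psi)$.
\end{proposition}

\begin{proof}
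Let committed types play their dominant strategies. Maximize the expectation of $\psi$ over the strategies of the normal types. This is a continuous function on a compact product of simplices. At a maximum no normal type can increase its conditional expectation of $\psi$, so none can gain more than $\delta$. For the last claim, compare with the profile in which all normal types follow a fixed maximizer of $\psi$.
\end{proof}

With $\delta=0$, this shows that in a weighted potential game the set of distributions on the potential maximizers is canonically robust. With $\psi=\phi_G$ and $w_i=1$, it applies to every game, with $\delta$ equal to the largest gain from a unilateral deviation in the harmonic component. Theorem \ref{thm:edge} will show that this error cannot be removed.

\section{Amplifying games}\label{sec:amp}

A \emph{deviation} of player $i$ is an ordered pair $\alpha=(a,b)$ of distinct strategies in $R^i$. Its reverse is $\bar\alpha=(b,a)$. For $f:S\to\R$ put $\partial_\alpha f=f(b,\cdot)-f(a,\cdot)$. Let $\alpha$ and $\beta$ be deviations of different players $i$ and $j$. For a \emph{context} $\zeta\in\Delta(S^{-ij})$, define
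\[
J(\alpha,\beta;\zeta)=\sum_{z\in S^{-ij}}\zeta(z)\,\partial_\beta\partial_\alpha c_i(z).
\]
This is the effect of $\beta$ on the incentive for $\alpha$. It changes sign when either deviation is reversed. Draw an arc $\beta\to\alpha$ if $J(\alpha,\beta;\zeta)>0$ for some $\zeta$.

A \emph{loop} is a sequence of deviations $\alpha_0,\dots,\alpha_L=\alpha_0$, consecutive ones belonging to different players, together with contexts $\zeta_1,\dots,\zeta_L$. Its forward and backward coefficients are
\begin{equation}\label{eq:fg}
f_l=|J(\alpha_l,\alpha_{l-1};\zeta_l)|,\qquad g_l=|J(\alpha_{l-1},\alpha_l;\zeta_l)|.
\end{equation}

\begin{definition}
A game is \emph{amplifying} if it satisfies the following conditions.
\begin{enumerate}
\item[(A1)] For each $i$, every function on $R^i$ is, up to a constant, a nonnegative combination of the functions $c_i(\cdot,s^{-i})$, $s^{-i}\in S^{-i}$.
\item[(A2)] For each $i$, each of the families $\{\partial_\beta c_i(\cdot,z)\}$ and $\{\partial_\beta c_j(\cdot,z)\}$ spans the functions on $R^i$ modulo constants. Here $j$ ranges over the other players, $\beta$ over the deviations of $j$, and $z$ over $S^{-ij}$.
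\item[(A3)] The directed graph on the deviations is strongly connected.
\item[(A4)] Some loop satisfies $\prod_lf_l>\prod_lg_l$.
\end{enumerate}
\end{definition}

Condition (A1) is the spanning condition of the introduction. It says that suitable beliefs can give a player any pattern of incentives among his undominated strategies. With two strategies per player it holds for almost every game: in the absence of ties, either one strategy is strictly dominant or each is a strict best reply to some profile.

In a potential game $f_l=g_l$, so (A4) requires a nonzero harmonic component. The following proposition is a converse, up to weights.

\begin{proposition}\label{prop:weighted}
Let $G$ satisfy (A1)--(A3). Suppose that any two deviations $\alpha,\beta$ of different players have a context $\zeta$ with $J(\alpha,\beta;\zeta)J(\beta,\alpha;\zeta)>0$. If the reduced game is not weighted potential, then $G$ is amplifying.
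\end{proposition}

\begin{proof}
Suppose that (A4) fails. Applying this to a loop and to the same loop run backwards gives $\prod f_l=\prod g_l$ for every loop. By (A3), any step with $f_l>0$ lies on a loop whose forward coefficients are all positive. Hence $f_l>0$ iff $g_l>0$. The product of the ratios $f_l/g_l$ along a sequence of such steps therefore depends only on its ends, and it is unchanged when a deviation is reversed. So there are numbers $w(\alpha)=w(\bar\alpha)>0$ with
\[
w(\alpha)|J(\alpha,\beta;\zeta)|=w(\beta)|J(\beta,\alpha;\zeta)|\quad\text{for all }\alpha,\beta,\zeta.
\]
Two linear functions of $\zeta$ with the same absolute value are equal or opposite, and the hypothesis excludes the second case. Thus
\begin{equation}\label{eq:recip}
w(\alpha)\,\partial_\alpha\partial_\beta c_i(z)=w(\beta)\,\partial_\alpha\partial_\beta c_j(z).
\end{equation}

Let $a,b,d\in R^i$ be distinct, and add \eqref{eq:recip} over $\alpha=(a,b),(b,d),(d,a)$. The right sides cancel. Hence the functional $\sum_\alpha w(\alpha)\partial_\alpha$ vanishes on constants and on every $\partial_\beta c_i(\cdot,z)$. By (A2) it is zero, so the three weights are equal. Therefore $w(\alpha)=w_i$ depends only on the player. Now \eqref{eq:recip} says that the payoff changes in $(w_ic_i)_i$ add up to zero around every four-cycle of the reduced game. By the four-cycle criterion of \cite{MS}, the reduced game is weighted potential.
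\end{proof}

Call a game \emph{orderable} if its strategy sets can be linearly ordered so that it is supermodular. This means that $\partial_\alpha\partial_\beta c_i\ge0$ for all upward deviations $\alpha$ of $i$ and $\beta$ of $j\ne i$.

\begin{proposition}\label{prop:generic}
Let $n\ge3$ and $\kappa\ge2$. Outside a set of measure zero in $\Gr_{[n;\kappa,\dots,\kappa]}$, every game that satisfies (A1) and whose reduced game is not orderable is amplifying.
\end{proposition}

\begin{proof}
Remove the zero sets of finitely many nonzero polynomials, so that the following hold for all pairs $\alpha,\beta$ of distinct strategies of different players $i,j$.
\begin{enumerate}
\item[(a)] $J(\alpha,\beta;z)\ne0$ for all $z\in S^{-ij}$.
\item[(b)] The $\kappa^{n-2}\ge\kappa$ functions $\partial_\beta c_i(\cdot,z)$ span $\R^{S^i}$, and so do the functions $\partial_\beta c_j(\cdot,z)$.
\item[(c)] $|J(\alpha,\beta;z)J(\beta,\alpha;z')|\ne|J(\beta,\alpha;z)J(\alpha,\beta;z')|$ for $z\ne z'$.
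\end{enumerate}
Since the reduced game is not orderable, at least two players have deviations. Then (b) gives (A2), and (c) gives a loop of length two that satisfies (A4).

Suppose that (A3) fails. Then the set $D$ of deviations reachable from some deviation is a proper subset. By (a), $D$ contains at least one of $\alpha,\bar\alpha$ for every $\alpha$. If it contained both for one $\alpha$, it would contain all deviations of the other players, and then all deviations. So it contains exactly one of each pair. Since no arc leaves $D$, we get $J(\alpha,\beta;z)>0$ for all $z$ and all $\alpha,\beta\in D$ of different players.

For a player $i$, fix $\beta\in D$ of another player and fix $z$. Then $(a,b)\in D$ iff $\partial_\beta c_i(b,z)>\partial_\beta c_i(a,z)$. Hence $D$ orders each $R^i$ linearly, and these orders make the reduced game supermodular. This is a contradiction.
\end{proof}

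\begin{remark}
Let the payoffs be independent standard Gaussians, and put $m=\kappa^{n-1}$. Wendel's theorem \cite{Wendel} says that $m$ independent standard Gaussian vectors in $\R^{\kappa-1}$ lie in a half-space through the origin with probability $p=2^{1-m}\sum_{l=0}^{\kappa-2}\binom{m-1}{l}$. So with probability at least $1-np$, no strategy is dominated and (A1) holds. In an orderable game, $J(\alpha,\beta;z)$ does not change sign with $z$. For one fixed pair $\alpha,\beta$ this has probability $2^{1-m/\kappa}$. The game is therefore amplifying with probability at least $1-np-2^{1-m/\kappa}$, which tends to one as $n+\kappa\to\infty$ with $n\ge3$.
\end{remark}

\section{Simulation by canonical elaborations}\label{sec:sim}

Throughout this section $G$ is amplifying.

\subsection{Designs}

A \emph{design} is a finite list of states, each having a positive \emph{mass} and one type for each player. Dividing the masses by their sum gives an elaboration. In this section all types of a design are normal or committed. A normal type $t$ of player $i$ maximizes its \emph{payoff vector}
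\[
V_t(x)=\sum_{\omega\in t}\operatorname{mass}(\omega)\,c_i(x,\sigma^{-i}(\omega)),\qquad x\in R^i,
\]
where $\sigma^{-i}(\omega)$ lists the strategies of the other types at $\omega$. When a deviation $\alpha=(a,b)$ is assigned to $t$, we write $x_t=\sigma_t(b)$ and call $V_t(b)-V_t(a)$ the \emph{gain} of $t$. We use three operations.

\emph{Offset.} By (A1), any vector $v$ can be added to $V_t$, up to a constant, by adding states of total mass $O(\|v\|_\infty)$ in which $t$ meets only committed types. No other normal type is affected.

\emph{Confinement.} Suppose that all other states of $t$ have been specified and have mass $m$. Add an offset equal to $0$ at $a$ and $b$, and to $-3\|c\|m$ elsewhere. The gain is unchanged, and $t$ now uses only $a$ and $b$, whatever the others do. We say that $t$ is \emph{confined to $\alpha$}. The added mass is $O(m)$.

\emph{Bond.} Let types $t,t'$ of different players be assigned the deviations $\alpha,\beta$, to which they will be confined. Given $\mu>0$ and a context $\zeta$, add for each $z$ in the support of $\zeta$ a state of mass $\mu\zeta(z)$ containing $t$, $t'$ and types committed to $z$. After offsets, these states contribute
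\begin{equation}\label{eq:bond}
\mu J(\alpha,\beta;\zeta)\,(x_{t'}-\tfrac12)\quad\text{and}\quad \mu J(\beta,\alpha;\zeta)\,(x_t-\tfrac12)
\end{equation}
to the gains of $t$ and $t'$. We call this a bond of \emph{size} $\mu$. Its mass is $O(\mu)$.

A \emph{gadget} is a set of states attached to some given types. Its other normal types are \emph{internal} and occur nowhere else. Multiplying all masses of a gadget by a positive number scales its contributions and does not change the best replies of its internal types.

\subsection{Computing continuous functions}

Fix finitely many normal types, called \emph{inputs}. Let $X$ be the product of their simplices $\Delta(R^i)$. The first lemma uses only (A1)--(A3) and gives no bound on mass.

\begin{lemma}\label{lem:compute}
Let $g:X\to\R$ be continuous, let $\eta>0$, and let $t$ be a further normal type, confined to a deviation $\alpha$. There is a gadget attached to $t$ and the inputs with the following property. For all $\sigma\in X$ and $x_t\in[0,1]$, if the internal types play best replies, then the contribution of the gadget to the gain of $t$ is within $\eta$ of $g(\sigma)$.
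\end{lemma}

\begin{proof}
Let $\A_\alpha$ be the set of continuous functions for which such a gadget exists for every $\eta$. It is a convex cone, it is closed under uniform limits, and it contains all constants by offsets. Also $\A_{\bar\alpha}=-\A_\alpha$.

We claim that if $g\in\A_\beta$, $\beta\to\alpha$, and $h:\R\to\R$ is continuous and nondecreasing, then $h\circ g\in\A_\alpha$. Choose $\zeta$ with $J(\alpha,\beta;\zeta)>0$. Take a grid $\theta_0<\dots<\theta_q$ of spacing $\gamma$ with $\theta_0\le\min g-3\gamma$ and $\theta_q\ge\max g$. Put $d_l=h(\theta_l)-h(\theta_{l-1})$.

For each $l$ with $d_l>0$, create a type $t_l$ with deviation $\beta$, and join it to $t$ by a bond of size $d_l/J(\alpha,\beta;\zeta)$. Attach to $t_l$ a gadget for $g-\theta_l$ with error $\gamma$. Scale that gadget by a number $\Lambda$ so large that the bond contributes less than $\Lambda\gamma$ in absolute value to the gain of $t_l$. Then confine $t_l$. Now $x_{t_l}=1$ if $g(\sigma)\ge\theta_l+2\gamma$, and $x_{t_l}=0$ if $g(\sigma)\le\theta_l-2\gamma$. After an offset, the contribution to the gain of $t$ is
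\[
h(\theta_0)+\sum_ld_lx_{t_l}\in\big[h(g(\sigma)-3\gamma),\,h(g(\sigma)+2\gamma)\big].
\]
Letting $\gamma\to0$ proves the claim.

Take $h$ to be the identity. By (A3), all the sets $\A_\alpha$ are equal to one set $\A$. Then $\A=-\A$, so $\A$ is a linear space. Since $x\mapsto x^2$ is a difference of continuous nondecreasing functions, $\A$ is closed under squares and hence under products.

Let $t'$ be an input of player $i$, let $\beta$ be a deviation of $j\ne i$, and let $z\in S^{-ij}$. A single state of mass one shows that $\sigma\mapsto\partial_\beta c_j(\sigma_{t'},z)$ belongs to $\A_\beta$. By (A2), these functions separate the points of $X$. The Stone--Weierstrass theorem now shows that $\A$ contains every continuous function.
\end{proof}

\subsection{Controlling a type}

Next we use (A4). It lets a computation of negligible mass control a type that is exposed to much larger incentives.

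\begin{lemma}\label{lem:control}
Let $t$ be one of the inputs, with an assigned deviation $\alpha$. Let $f:X\to[0,1]$ be continuous, and let $F,\eta>0$. There is a gadget of mass $O(F)$, consisting of a \emph{reading part} of mass at most $\eta$ and a \emph{chain} that contains no input other than $t$, with the following property. Consider an equilibrium of a design containing the gadget. If $t$ is confined to $\alpha$ and the states outside the chain contribute at most $F$ in absolute value to its gain, then $|x_t-f(\sigma)|\le\eta$.
\end{lemma}

The constant in $O(F)$ does not depend on $f$, on $\eta$ or on the number of inputs.

\begin{proof}
Go twice around the loop in (A4), reversing deviations as needed to make every $J(\alpha_l,\alpha_{l-1};\zeta_l)$ positive. This gives a closed directed walk with $\prod f_l>\prod g_l$. Go around this walk $r\ge1$ times and then follow a fixed directed walk to $\alpha$, which exists by (A3). Write the whole walk as $\alpha_0,\dots,\alpha_L=\alpha$, with coefficients as in \eqref{eq:fg}. Choose numbers $\hat g_l>g_l$, the same in every round and independent of $r$, so that the product $\rho$ of $\hat g_l/f_l$ over one round is less than $1$.

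Create types $t_0,\dots,t_{L-1}$ with deviations $\alpha_0,\dots,\alpha_{L-1}$, and put $t_L=t$. Join $t_{l-1}$ to $t_l$ by a bond with context $\zeta_l$ and size $\mu_l$, where
\[
\mu_Lf_L=3F,\qquad \mu_lf_l=\mu_{l+1}\hat g_{l+1}\quad(1\le l<L).
\]
Going back one round multiplies $\mu_lf_l$ by $\rho$. Hence $\sum_l\mu_l=O(F)$ uniformly in $r$, and $\mu_1\to0$ as $r\to\infty$.

The reading part is the gadget of Lemma \ref{lem:compute} for the type $t_0$ and the function $f(\sigma)-x_t$, with error $\eta/2$. Scale it by $\lambda>0$ so that its mass is at most $\min(\eta,F)$. Then choose $r$ so large that $\mu_1g_1<\lambda\eta$. Finally confine $t_0,\dots,t_{L-1}$. The bonds and these confinements form the chain.

By \eqref{eq:bond}, the gain of $t_l$ for $0<l<L$ is
\[
\mu_lf_l\,(x_{t_{l-1}}-\tfrac12)\pm\mu_{l+1}g_{l+1}\,(x_{t_{l+1}}-\tfrac12).
\]
Since $\mu_lf_l>\mu_{l+1}g_{l+1}$, we have $x_{t_l}=x_{t_{l-1}}$ whenever $x_{t_{l-1}}\in\{0,1\}$. The same holds for $l=L$, because $3F/2>F$.

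If $f(\sigma)-x_t>\eta$, the gain of $t_0$ is positive. Then $x_{t_0}=1$, so $x_t=1$, which contradicts $f\le1$. In the same way, $f(\sigma)-x_t<-\eta$ gives $x_t=0$, which contradicts $f\ge0$.
\end{proof}

\subsection{The simulation theorem}

\begin{theorem}\label{thm:sim}
For every amplifying game there is a constant $C$ with the following property. For every $0<\eps\le1/4$ and every $\eps$-elaboration $\E$, there is a finite canonical $C\eps$-elaboration each of whose equilibrium outcomes is within $C\eps$ of an equilibrium outcome of $\E$.
\end{theorem}

\begin{proof}
Let $\Omega^0$ be the set of states of $\E$ at which all players are normal, and let $\Omega^1$ be its complement. Choose finite sets $\Omega_\nu$ increasing to $\Omega$, and let $T_\nu$ be the set of types that meet $\Omega_\nu$. For $t\in T_\nu$ of player $i$, put
\[
U^\nu_t(x;\sigma)=\sum_{\omega\in t\cap\Omega_\nu}P(\omega)\,u_i(x,\sigma^{-i}(\omega),\omega).
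\]
Let $U_t$ be the same sum over all of $t$. We build a design $\E_\nu$ and then let $\nu\to\infty$.

First, keep the states of $\Omega_\nu\cap\Omega^0$ with their masses, and keep the normal types in $T_\nu$. A normal type of a player with $|R^i|=1$ is given its only undominated strategy, even if it has no state left.

Second, we record the behavior of the other types. For each type $t\in T_\nu$ of player $i$ that is not normal, and each $x\in S^i$, create a normal type $r(t,x)$ with an arbitrary deviation. Call it a \emph{register}. Define $\sigma_t$ to be the Euclidean projection of $(x_{r(t,x)})_{x\in S^i}$ onto $\Delta(S^i)$. Thus a profile of $\E_\nu$ determines, continuously, a strategy for every type in $T_\nu$. The \emph{desired value} of the register $r(t,x)$ is
\begin{equation}\label{eq:logit}
\frac{\exp(\nu U_t^\nu(x;\sigma))}{\sum_{y\in S^i}\exp(\nu U_t^\nu(y;\sigma))}.
\end{equation}

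Third, we restore the incentives lost with the deleted states. Let $t\in T_\nu$ be a normal type of player $i$ with $\eps_t:=P(t\cap\Omega_\nu\cap\Omega^1)>0$. By (A2), choose a basis $D_l=\partial_{\beta_l}c_i(\cdot,z_l)$ of the functions on $R^i$ modulo constants, the same for all types of $i$. For a constant $C_1$ depending only on $G$, we can write, on $R^i$ and modulo constants,
\begin{equation}\label{eq:lost}
\sum_{\omega\in t\cap\Omega_\nu\cap\Omega^1}P(\omega)\,c_i(\cdot,\sigma^{-i}(\omega))=C_1\eps_t\sum_l\big(f_{t,l}(\sigma)-\tfrac12\big)D_l,
\end{equation}
where each $f_{t,l}$ is continuous with values in $[0,1]$. For each $l$ create a normal type $a(t,l)$ with deviation $\beta_l$ and desired value $f_{t,l}(\sigma)$. Call it an \emph{actuator}. Add a state of mass $C_1\eps_t$ containing $t$, $a(t,l)$ and types committed to $z_l$. After an offset for $t$, this state adds $C_1\eps_t(x_{a(t,l)}-\frac12)D_l$ to $V_t$.

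Fourth, apply Lemma \ref{lem:control} to every register and actuator, with $f$ equal to its desired value. The inputs are the kept normal types of players with $|R^i|\ge2$, the registers and the actuators. For $a(t,l)$ take $F=4\|c\|C_1\eps_t$. For a register take $F$ equal to $\eps$ divided by the number of registers. Choose $\eta\le1/\nu$ so small that all reading parts together change any payoff difference by at most $1/\nu$, and by at most half of the smallest $F$. Finally confine the registers and actuators.

The state that an actuator shares with $t$ contributes at most $F/2$ to its gain in absolute value. So the hypotheses of Lemma \ref{lem:control} hold, and in every equilibrium of $\E_\nu$ each register and actuator is within $1/\nu$ of its desired value. Since $\sum_t\eps_t\le n\eps$, the new states have total mass $O(\eps)$, uniformly in $\nu$. Committed types occur only in the new states. For large $\nu$ the kept states have mass at least $1-2\eps\ge1/2$, so $\E_\nu$ is a canonical $O(\eps)$-elaboration.

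Now let $\sigma^\nu$ be any equilibrium of $\E_\nu$. Pass to a subsequence along which $\sigma^\nu_t$ converges to some $\sigma_t$ for every type $t$ of $\E$. By dominated convergence, $U_t^\nu(\cdot;\sigma^\nu)\to U_t(\cdot;\sigma)$.

If $t$ is normal, \eqref{eq:lost} shows that its payoff vector in $\E_\nu$ is $U_t^\nu(\cdot;\sigma^\nu)+O(1/\nu)$, up to a constant. Hence $\sigma_t$ maximizes $U_t(\cdot;\sigma)$ over $R^i$, and therefore over $S^i$. If $t$ is not normal, then $\sigma_t^\nu$ is within $O(1/\nu)$ of the distribution \eqref{eq:logit}, because the projection is nonexpansive. Hence $\sigma_t$ is supported on the maximizers of $U_t(\cdot;\sigma)$. So $\sigma$ is an equilibrium of $\E$.

The measure on $S$ induced by $\sigma^\nu$ at the kept states converges to the measure induced by $\sigma$ on $\Omega^0$. The remaining states have mass $O(\eps)$ in both elaborations. Thus, far enough along the subsequence, the outcomes of $\sigma^\nu$ and $\sigma$ are within $C\eps$, where $C$ depends only on $G$. If every $\E_\nu$ with large $\nu$ had an equilibrium outcome farther than $C\eps$ from all equilibrium outcomes of $\E$, choosing those equilibria as $\sigma^\nu$ would give a contradiction. So some $\E_\nu$ has the required property.
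\end{proof}

\begin{corollary}\label{cor:equiv}
In an amplifying game, a nonempty closed set $M\subset\Delta(S)$ is robust iff it is canonically robust.
\end{corollary}

\begin{proof}
Only the ``if'' part needs proof. Given $\delta$, choose $\eps\le1/4$ so that $C\eps\le\delta/2$ and every canonical $C\eps$-elaboration has an equilibrium outcome within $\delta/2$ of $M$. By Theorem \ref{thm:sim}, every $\eps$-elaboration has one within $\delta$ of $M$.
\end{proof}

\section{Robustness near the potential subspace}\label{sec:edge}

\subsection{An open set of games}

Let $n\ge3$, and number each player's strategies from $0$. Fix the constants
\[
B=10,\qquad Q=10^8,\qquad K=10^{10},
\]
which we have not tried to optimize. Let $x,y,z$ denote the strategies of players $1,2,3$, and let all other players play $0$. Write $d_1(y,z)$, $d_2(x,z)$ and $d_3(x,y)$ for the gains of these three players from the deviation $(0,1)$.

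Let $\U\subset\Gr_{[n;k_1,\dots,k_n]}$ be the set of games with the following two properties. First, strategy $0$ strictly dominates every strategy other than $0,1$ of players $1,2,3$, and every nonzero strategy of the other players. Second,
\begin{equation}\label{eq:U}
\begin{gathered}
d_i(0,0)\in(1,B),\qquad d_i(0,1),\,d_i(1,1)\in(-B,-1),\qquad d_i(1,0)\in(-BK,-K)\qquad(i=1,2),\\
d_3(0,0),\,d_3(0,1),\,d_3(1,0)\in(-B,-1),\qquad d_3(1,1)\in(K,BK).
\end{gathered}
\end{equation}
The set $\U$ is open. Its reduced games are $2\times2\times2$ games in which the profile $(1,1,0)$ is very bad for all three players. It contains potential games with a unique maximizer (Example \ref{ex:pennies}). Let $M_G$ be the closed convex hull of the Nash equilibrium outcomes of $G$.

\begin{theorem}\label{thm:edge}
Let $G\in\U$.
\begin{enumerate}
\item If $G$ is weighted potential, then $M_G$ is canonically robust, and so is the potential maximizer if it is unique.
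\item If the reduced game of $G$ is not weighted potential, then $M_G$ is not canonically robust. In particular, $G$ has no canonically robust equilibrium.
\end{enumerate}
Hence, for $2\times2\times2$ games in $\U$, the set $M_G$ is canonically robust iff $G$ is weighted potential.
\end{theorem}

We first show that $M_G$ is never robust to all elaborations. Corollary \ref{cor:equiv} will then transfer this to canonical ones.

\subsection{Selectors}

Fix $G\in\U$. We use designs as before, but now allow some types of player $1$, called \emph{controllers}, whose payoffs will be chosen later. All strategies other than $0,1$ are made strictly dominated for them. Each player $i>3$ has one normal type, which plays $0$. For the types of players $1,2,3$ in a state, we write $x,y,z$ for their probabilities of playing $1$.

A \emph{link of strength $F$} is a state of mass $F/K$. By \eqref{eq:U}, its contributions to the gains of normal types of players $1$ and $3$ lie, respectively, in
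\begin{equation}\label{eq:link}
\Big[-BFy(1-z)-\frac{BF}K,\ -Fy(1-z)+\frac{BF}K\Big]\quad\text{and}\quad\Big[Fxy-\frac{BF}K,\ BFxy\Big].
\end{equation}
For player $2$, replace $y$ by $x$ in the first interval. Call the link \emph{on} if $xy=1$ and \emph{off} if $xy=0$.

Suppose that two types of players $1$ and $2$, called \emph{anchors}, play $0$. They can supply \emph{biases}, as follows. To add exactly $-h<0$ to the gain of a type of player $3$, put it in a state with both anchors. To add exactly $h>0$ to the gain of a type of player $1$ or $2$, put it in a state with the other player's anchor and a new normal type of player $3$. The new type has no other state, so it plays $0$. In both cases the mass needed is at most $h$.

The next lemma lets controllers of very small mass act on any one of many types.

\begin{lemma}\label{lem:selector}
Let $\ell\ge1$ and $F>0$, and let $\tau_w$, $w\in[1,Q]^\ell$, be types of player $3$. Given two anchors, there is a gadget, called a \emph{selector of order $\ell$ and strength $F$}, with the following properties.
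\begin{enumerate}
\item Each $\tau_w$ occurs in exactly one of its states, which is a link of strength $F$.
\item For each $w$ there is an assignment of pure strategies to its controllers that \emph{selects} $w$. That is, in any equilibrium in which the anchors play $0$ and the controllers follow this assignment, the link of $\tau_w$ is on and the links of all other $\tau_{w'}$ are off.
\item Its mass is at most $44B^2FQ^{\ell-1}$. Apart from the anchors, types that are not normal occur only in states of total mass $(10B^2)^{\ell-1}QF/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=1$, link each $\tau_w$ to its own controller and to a type of player $2$ committed to $1$.

Let $\ell\ge2$. Write $w^1$ for $w$ without its last letter and $w^2$ for $w$ without its first letter. These two words determine $w$. For $i\in\{1,2\}$ and $v\in[1,Q]^{\ell-1}$, create three normal types:
\begin{itemize}
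\item a \emph{line} $s^i_v$ of player $i$, with bias $2BF$;
\item a \emph{partner} of player $3-i$, with bias $4B^2F$;
\item a \emph{brake} $b^i_v$ of player $3$, with bias $-4B^2F$.
\end{itemize}
Join these three by a link of strength $3BF$. Join each $\tau_w$ to $s^1_{w^1}$ and $s^2_{w^2}$ by a link of strength $F$. For each $i$, attach a selector of order $\ell-1$ and strength $5B^2F$ to the brakes $(b^i_v)_v$.

To select $w$, let the two smaller selectors select $w^1$ and $w^2$. We apply \eqref{eq:link}. Every partner has gain at least $B^2F-3B^2F/K>0$ and plays $1$. An unselected brake has gain at most $-4B^2F+3B^2F<0$ and plays $0$. A selected brake has gain at least $B^2F-(5B^3+3B^2)F/K>0$ and plays $1$.

Each line lies in $Q$ links of strength $F$ and one of strength $3BF$. The error terms in \eqref{eq:link} for these links add up to $B(Q+3B)F/K\le F/2$. A line whose brake plays $0$ therefore has gain at most $2BF-3BF+F/2<0$ and plays $0$. The two remaining lines share only the link of $\tau_w$. Each has gain at least $2BF-BF-F/2>0$ and plays $1$. This proves property 2.

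The three biases and the links belonging to one line have mass at most $11B^2F$. By induction, the total mass is at most
\[
22B^2FQ^{\ell-1}+2\cdot44B^2\cdot5B^2F\,Q^{\ell-2}\le44B^2FQ^{\ell-1}.
\]
The last claim holds because each step doubles the number of selectors and multiplies their strength by $5B^2$.
\end{proof}

\subsection{Failure of robustness}

\begin{proposition}\label{prop:open}
For every $G\in\U$, the set $M_G$ is not robust.
\end{proposition}

\begin{proof}
Let $s^\circ=(0,0,1,0,\dots,0)$. Suppose that $z>B/(B+1)$ in a Nash equilibrium of $G$. Then players $1$ and $2$ have gains at most $B(1-z)-z<0$. So $x=y=0$, which forces $z=0$, a contradiction. Hence every element of $M_G$ gives $s^\circ$ probability at most $B/(B+1)$. For every $\eps>0$ we construct an $\eps$-elaboration all of whose equilibria give $s^\circ$ probability at least $4B/(4B+1)$.

Fix integers $T,\ell\ge1$. For $q=0,\dots,T$ create a pair of anchors. The pair with $q=T$ is committed to $0$, and the others are normal. For $q<T$, put
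\[
m=2^{-q}Q^{-\ell},\qquad F=4Bm,\qquad h=\frac m{20B},
\]
and build \emph{stage $q$} as follows. All its biases use the anchors of pair $q+1$.
\begin{itemize}
\item Create $Q^\ell$ normal types $\tau_w$ of player $3$, called \emph{targets}. Each shares a \emph{main state} of mass $m$ with the anchors of pair $q$.
\item Give each target two \emph{holders}. These are new normal types of players $1$ and $2$, each with bias $h$, joined to the target by a link of strength $F$.
\item Attach a selector of order $\ell$ and strength $F$ to the targets.
\item Let each controller of this selector share an \emph{observation state} with each target and a type of player $2$ committed to $0$. These states have total mass $h$.
\end{itemize}
Since $F/K\le h$ and $44B^2F/Q\le h$, the states of stage $q$ other than the main ones have mass at most
\begin{equation}\label{eq:overhead}
5hQ^\ell=2^{-q}/(4B).
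\end{equation}

Put $\theta=h/(2BF)=1/(160B^3)$. Number the targets of the stage, and let $z_p$ be the probability that the $p$-th one plays $1$. Let each controller be indifferent between $0$ and $1$ in its link. Choose its payoffs in the observation states so that its gain is
\begin{equation}\label{eq:controller}
\sum_p\pm(\theta/3)^p(1-z_p).
\end{equation}
The $p$-th sign is $+$ if the assignment that selects the $p$-th target tells this controller to play $1$, and $-$ otherwise.

Consider an equilibrium in which the anchors of pair $q+1$ play $0$. We claim that all targets of stage $q$ play $1$.

First, if either link of a target is on, its gain is at least $F-Bm-Bh-2BF/K>0$, and it plays $1$.

Second, a holder of the $p$-th target has gain at least $h-BF(1-z_p)-BF/K$. Since $1/K\le\theta$, this is positive when $1-z_p<\theta$. In that case the holders' link is on, and so $z_p=1$. Thus $1-z_p\in\{0\}\cup[\theta,1]$ for every $p$.

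Third, suppose that some $z_p$ is less than $1$, and take the least such $p$. The $p$-th term of \eqref{eq:controller} has absolute value at least $\theta(\theta/3)^p$. The earlier terms vanish, and the later ones add up to at most $\frac\theta2(\theta/3)^p$ in absolute value. So the controllers select the $p$-th target, and its link is on. Then $z_p=1$, a contradiction. This proves the claim.

By the claim, \eqref{eq:U} and \eqref{eq:overhead}, an anchor of pair $q$ has gain at most $-2^{-q}+B\cdot2^{-(q-1)}/(4B)<0$. So it plays $0$. By downward induction from $q=T$, every equilibrium plays $s^\circ$ in all main states. By \eqref{eq:overhead}, these states have probability at least $4B/(4B+1)$.

It remains to bound the probability of types that are not normal. The total mass is at least $1$. The committed anchors occur in states of mass at most $2^{-T}$. By Lemma \ref{lem:selector}, the other such types of stage $q$ occur in states of mass at most $2^{-q}\big((10B^2/Q)^{\ell-1}+Q^{-\ell}\big)$. The sum of these bounds tends to $0$ as $T,\ell\to\infty$.
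\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Part 1 follows from Proposition \ref{prop:ui} with $\delta=0$, since potential maximizers are Nash equilibria.

For part 2, note that $R^i=\{0,1\}$ for $i\le3$ and $R^i=\{0\}$ otherwise. Each of $d_1,d_2,d_3$ takes both signs, so (A1) holds. Let $\alpha_i$ be the deviation $(0,1)$ of player $i\le3$. For each pair among these three players, take the context in which the remaining players follow $(1,1,0,0,\dots,0)$. In these contexts, \eqref{eq:U} gives
\[
J(\alpha_1,\alpha_3),\ J(\alpha_3,\alpha_1),\ J(\alpha_2,\alpha_3),\ J(\alpha_3,\alpha_2)>0,\qquad J(\alpha_1,\alpha_2),\ J(\alpha_2,\alpha_1)<0.
\]
This gives (A2) and the sign hypothesis of Proposition \ref{prop:weighted}. It also gives the cycle
\[
\alpha_1\to\alpha_3\to\alpha_2\to\bar\alpha_1\to\bar\alpha_3\to\bar\alpha_2\to\alpha_1,
\]
and hence (A3). By Proposition \ref{prop:weighted}, $G$ is amplifying. By Proposition \ref{prop:open} and Corollary \ref{cor:equiv}, $M_G$ is not canonically robust, and therefore no closed subset of it is.
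\end{proof}

\subsection{Illustrative examples}

\begin{example}\label{ex:pennies}
Let $G_0\in\Gr_{[3;2,2,2]}$ be the game in which every player receives the following payoff $\phi(x,y,z)$:
\[
\begin{array}{c|cc}
z=0&y=0&y=1\\\hline
x=0&2&4\\
x=1&5&-2K
\end{array}
\qquad\qquad
\begin{array}{c|cc}
z=1&y=0&y=1\\\hline
x=0&0&-2\\
x=1&-2&-4
\end{array}
\]
This potential game belongs to $\U$. Its unique potential maximizer $(1,0,0)$ is canonically robust. Let $H$ be the pure harmonic game with $h_1=-h_2=(-1)^{x+y}$ and $h_3=0$, and put $G_\lambda=G_0+\lambda H$.

For $|\lambda|<1/2$, the game $G_\lambda$ belongs to $\U$ and has $(1,0,0)$ as a strict equilibrium. Moreover $\phi_{G_\lambda}=\phi$ up to a constant. If $G_\lambda$ were weighted potential, the four-cycles involving player $3$ would force $w_1=w_2=w_3$, and then $\lambda=0$. By Theorem \ref{thm:edge}, $G_\lambda$ has no canonically robust equilibrium for $0<|\lambda|<1/2$.

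The example extends to every space $\Gr_{[n;k_1,\dots,k_n]}$ with $n\ge3$. Extend $\phi$ by treating each additional strategy as $0$ and subtracting a large penalty for each player who uses one. Extend $H$ by zero when $x$ or $y$ exceeds $1$.
\end{example}

\begin{example}
The failure can also be caused by a strategy that no normal type uses. Give player $3$ in $G_0$ a third strategy $z=2$, with $c_1=xy$, $c_2=0$ and $c_3=-3K$. This strategy is strictly dominated, the new game belongs to $\U$, and its reduced game is $G_0$. Conditions (A1)--(A3) hold as in the proof of Theorem \ref{thm:edge}. Since $J(\alpha_1,\alpha_2;2)=1$, $J(\alpha_2,\alpha_1;2)=0$ and $J(\alpha_2,\alpha_1;0)\ne0$, a loop of length two satisfies (A4). By Proposition \ref{prop:open} and Corollary \ref{cor:equiv}, the new game has no canonically robust equilibrium.
\end{example}

\section{Conclusion}\label{sec:end}

For every finite game, maximizing $\phi_G$ selects approximate equilibria of canonical elaborations, with an error bounded in terms of the harmonic component. We have shown that with three or more players the corresponding statement for exact equilibria can fail, however small that component is. In amplifying games, restricting the exceptional types to have dominant strategies makes no difference to robustness.

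Two questions remain open here. The simulation theorem does not cover games whose reduced game is supermodular, or games that violate (A1). We have also not determined whether a set like $\U$ exists for two players.

\end{document}
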